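# On the Growth of Layered Connectionist Models: What One More Layer or a Little More Width Adds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the number of maps $\{0,1\}^n\to\{0,1\}^m$ computed by layered threshold networks grows with the number of layers $t$ and the width $w$. Fix $\varepsilon>0$ and let $n$ be large. If $t\ge2$, $w\ge\max\{n,m\}$ and $tnw^2\le2^{(1-\varepsilon)n}$, then one more layer multiplies this number by $2^{\Omega(nw^2)}$. If $t=2$ and $m\le n$, then one more hidden neuron multiplies it by $2^{\Omega(n^2)}$ for $w\le2^{(1-\varepsilon)n}$, and by at least $2^{(1-o(1))n^2}$ for $w=2^{o(n)}$. If $t\ge3$, $m\le n\le w$ and $tw\le2^{cn}$ for a small absolute constant $c$, then increasing the width by two multiplies it by $2^{\Omega(tnw)}$. Each bound holds at every step of its range, and each exponent has the best possible order.

## 1 Introduction

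[Ho, 1989] proved two hierarchy theorems for layered threshold networks. At width $\max\{n,m\}$, each added layer yields a new map until the class stops growing for good. At two layers, each added hidden neuron yields a new map until all maps are computed. Ho also estimated from above the factor by which the number of maps grows in one step, and asked whether hierarchies exist for general depth and width. From below, those theorems say only that the factor exceeds 1.

In this paper we give lower bounds on this factor whose exponents have the optimal order. Let $\varepsilon>0$ be fixed and $n$ large.

1. **Adding a layer.** For $t\ge2$, $w\ge\max\{n,m\}$ and $tnw^2\le2^{(1-\varepsilon)n}$, the factor is $2^{\Omega(nw^2)}$ (Theorem 6). When all layers have size $n$, it is $2^{\Theta(n^3)}$ at every such step (Corollary 7).
2. **Widening two layers.** For $m\le n$ and $w\le2^{(1-\varepsilon)n}$, one more neuron gives a factor $2^{\Omega(n^2)}$. For $w=2^{o(n)}$ it gives at least $2^{(1-o(1))n^2}$ (Theorem 10).
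3. **Widening more layers.** For $t\ge3$, $m\le n\le w$ and $tw\le2^{cn}$, two more neurons in each hidden layer give a factor $2^{\Omega(tnw)}$ (Theorem 13).

Counting shows that the average step gains no more than this, up to a constant in the exponent. Within these ranges, the results answer Ho's question in a quantitative form.

The closest earlier work is [Baldi and Vershynin, 2019]. Under a mild condition on the layer sizes, they determine the logarithm of the number of maps up to a constant factor. For two layers, one output and $w=2^{o(n)}$, they show that it is $(1+o(1))n^2w$. As $t$ or $w$ grows, the errors in these estimates exceed the effect of one step, so they do not bound that effect from below. Step-by-step growth was studied for Boolean circuits by [Chow, 2008]. He changes one entry of a truth table with $O(n)$ gates and obtains a constant factor by isoperimetry. Changing one entry can never give a factor above $m2^n+1$. [Back de Luca and Fountoulakis, 2026] use one extra threshold gate to overwrite a function on a subcube, in order to bound the size of teaching sets.

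Our proofs also alter a given machine locally. We choose a small random set of inputs and use the new neurons to write many bits there. An entropy inequality shows that little of the old information is erased. The main difficulty is that the old machine is arbitrary, and yet the new neurons must work through its layers.

## 2 Layered Connectionist Models

Logarithms are to base 2, $Q=\{0,1\}^n$, and $[P]$ is the truth value of $P$. A *threshold function* has the form $[\alpha>0]$ with $\alpha$ affine. On a finite domain we may also use $\ge$. Threshold functions are closed under negation, and under AND or OR with a literal.

**Definition** A *machine* with $t$ layers and width $w$ has $n$ inputs in layer 0, $w$ neurons in each of the layers $1,\dots,t-1$, and $m$ output neurons in layer $t$. Each neuron computes a threshold function of the preceding layer. We write $C(t,w)$ for the class of maps $Q\to\{0,1\}^m$ computed by such machines, and
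$$L(t,w)=\log|C(t,w)|.$$

We consider these classes for $t\ge2$, where they increase with both $t$ and $w$. Ho's classes are $H_{nm}(t)=C(t,\max\{n,m\})$ and $W_{nm}(w)=C(2,w)$.

The *state* $s_i(x)\in\mathbb R^{w+1}$ of hidden layer $i$ on input $x$ consists of a 1 followed by the values of its neurons. For a finite set $S$ of nonzero vectors, let $\tau(S)$ be the number of sign patterns on $S$ of linear forms that vanish nowhere on $S$.

**Lemma 1** *$L(t,w)\le w(n^2+1)+((t-2)w+m)(nw+1)$. In particular, $L(t,w)\le2tnw^2$ if $w\ge\max\{n,m\}$.*

*Proof.* If a nonempty set $S$ lies in a subspace of dimension $d$, then by [Cover, 1965]
$$\tau(S)\le2\sum_{i<d}\binom{|S|-1}{i}\le2|S|^{d-1}.\tag{1}$$
So a neuron of layer 1 computes one of at most $2^{n^2+1}$ functions. A layer has at most $2^n$ states. Hence, once the earlier layers are fixed, a later neuron computes one of at most $2^{nw+1}$ functions of the input. □

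Let $B$ be a class of maps and $D\subseteq Q$. A *variant* of $f$ on $D$ is a member of $B$ that agrees with $f$ outside $D$. Let $v(f,D)$ be the number of variants.

**Lemma 2** *Let $\emptyset\ne A\subseteq B$. Let $D$ be a random subset of $Q$ with $\Pr(x\in D)\le p$ for every $x$, and let $f$ be uniform in $A$ and independent of $D$. Then*
$$\log|B|\ge(1-p)\log|A|+\mathbb E\log v(f,D).$$

*Proof.* Choose $g$ uniformly among the variants of $f$ on $D$, and put $E=Q\setminus D$. With $\operatorname{Ent}$ denoting Shannon entropy,
$$\log|B|\ge\operatorname{Ent}(g\mid D)=\operatorname{Ent}(g|_E\mid D)+\operatorname{Ent}(g\mid g|_E,D).$$
Shearer's inequality [Chung et al., 1986] says that $\operatorname{Ent}(f|_E\mid E)\ge(1-p)\operatorname{Ent}(f)$ whenever $E$ is independent of $f$ and contains each coordinate with probability at least $1-p$. Since $g|_E=f|_E$, the first term is at least $(1-p)\log|A|$. The second is at least $\operatorname{Ent}(g\mid f,D)=\mathbb E\log v(f,D)$. □

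We shall insert the new layer at the bottom of a machine. The next three lemmas make its effect visible through the layers above it. A variable is *essential* for a map if the map depends on it.

**Lemma 3** *Suppose a machine with one or more layers computes a nonconstant map $F$. Let $\pi$ set the inessential variables of $F$ to zero. Then a machine of the same shape computes a map $F'$ such that $F=F'\circ\pi$ and all variables are essential for $F'$.*

*Proof.* Choose an essential variable $j$, and give every inessential variable the same outgoing weights as $j$. The new map $F'$ agrees with $F$ on the image of $\pi$. Thus $F=F'\circ\pi$, and essential variables remain essential. There is a point $u$ in the image of $\pi$ with $u_j=0$ and $F'(u+e_j)\ne F'(u)$. For every formerly inessential $i$ we have $F'(u+e_i)=F'(u+e_j)\ne F'(u)$. □

The following fact goes back to [Salomaa, 1963].

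**Lemma 4** *If a map $F$ of at least two Boolean variables depends on all of them, then some variable can be fixed so that all the others remain essential.*

*Proof.* Choose $j$ and $b$ so that the set $E$ of essential variables of $F|_{u_j=b}$ is as large as possible. Suppose $i\notin E\cup\{j\}$. For some $b'$, the map $F|_{u_i=b'}$ depends on $u_j$. Setting $u_j=b$ in it gives $F|_{u_j=b}$, so it also depends on every variable of $E$. This contradicts the choice of $E$. □

A *query* is a triple $(i,l,z)$ with $1\le i,l\le a$ and $z\in\{0,1\}^k$. Its *code* is the vector $(P,R,z)\in\{0,1\}^{2a+k}$ with $P=e_i$ and $R=e_l$. Let $\operatorname{val}(z)$ be the integer with binary digits $z$. The next lemma combines multiplexing, as in [Baldi and Vershynin, 2019], with the familiar device of storing many bits in one weight, as in [Maass, 1994].

**Lemma 5** *Suppose a map $F$ on $\{0,1\}^r$ depends on its first $a$ variables. Then there are $2^{a^2k}$ tuples of linear forms $(\varphi_1,\dots,\varphi_r)$ on $\mathbb R^{2a+k}$, with $|\varphi_j|\ge1$ on all codes, for which the maps $F([\varphi_1>0],\dots,[\varphi_r>0])$ on the codes are all different.*

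*Proof.* For $i\le a$, choose a point $u^i$ at which flipping variable $i$ changes $F$. For a table $\theta\in\{1,\dots,2^k\}^{a\times a}$, put
$$\varphi_j=2^{k+2}\sum_{i\le a,\ i\ne j}(2u^i_j-1)P_i+\Big(\sum_{l\le a}(2\theta_{jl}-1)R_l-2\operatorname{val}(z)\Big),$$
where the large parenthesis is omitted if $j>a$. On a code, this parenthesis is an odd integer of absolute value below $2^{k+1}$.

On the query $(i,l,z)$ we therefore have $[\varphi_j>0]=u^i_j$ for $j\ne i$, and $[\varphi_i>0]=[\operatorname{val}(z)<\theta_{il}]$. By the choice of $u^i$, the value of $F$ reveals the last bit. Hence the map determines $\theta$. □

**Example 1** If $F$ is the AND of $a$ variables, every $u^i$ may be taken to be the all-ones vector. The answer to the query $(i,l,z)$ is then $[\operatorname{val}(z)<\theta_{il}]$ itself.

**Theorem 6** *Let $n\ge32$, $t\ge2$ and $w\ge\max\{n,m\}$. Suppose $\lambda=\log\big(2^n/(tnw^2)\big)\ge8$. Then*
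$$|C(t+1,w)|\ge2^{\lambda w^2/5000}\,|C(t,w)|.$$

*Proof.* Put $L=L(t,w)$ and $k=\lfloor\lambda/4\rfloor$, so that $2\le k\le\lfloor n/4\rfloor$. We shall find

- an integer $a\ge\max\{w/20,\lfloor n/4\rfloor\}$,
- a class $A\subseteq C(t,w)$ with $\log|A|\ge L-n-1$, and
- a random set $D$ that contains each input with probability $p\le3a^22^{k-n}$,

such that every $f\in A$ always has at least $2^{a^2k}$ variants on $D$ in $C(t+1,w)$.

This suffices. Lemma 1 gives $pL\le6a^22^{k-\lambda}\le6a^2/64$. Since $a\ge8$, we have $n+1\le4a+4\le36a^2/64$. Lemma 2 then yields
$$L(t+1,w)-L\ge a^2k-pL-n-1\ge a^2(k-1)\ge\frac{w^2}{400}\cdot\frac{\lambda}{12}.$$

The class $C(t,w)$ contains the $(n+2)^m$ maps whose outputs are constants or input variables, and there are only $2^m$ constant maps. So at least half of its members are nonconstant. We distinguish two cases.

Case 1, $w\ge4n$. Let $A$ consist of the nonconstant members, and let $a$ be the largest power of two not exceeding $w/4$. Since $2\log a+k\le n$, we can split an input into four fields $x=(x',i,l,z)$, where $(i,l,z)$ is a query. Let $D=\{x:x'=\xi\}$ with $\xi$ uniform. Then $p=a^22^{k-n}$.

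Take a machine for $f\in A$, and let $F$ be the map on $\{0,1\}^w$ computed by its layers $2,\dots,t$. Apply Lemma 3 to $F$, and replace the formerly inessential neurons of layer 1 by the constant 0. The machine still computes $f$, and now $F$ depends on all $w$ variables. Write the neurons of layer 1 as $[\alpha_j(x)>0]$.

Insert a new bottom layer. It holds a copy of $x$ and $2a+k$ further neurons, which hold the code of $(i,l,z)$ when $x\in D$ and are zero otherwise. Each of these is a conjunction of literals, and $n+2a+k\le w$. Replace $[\alpha_j>0]$ by $[\alpha_j+M\varphi_j>0]$, where the forms $\varphi_j$ of Lemma 5 read the further neurons and $M>\max_{j,x}|\alpha_j(x)|$. Outside $D$ the output is unchanged. On $D$ we obtain the $2^{a^2k}$ maps of Lemma 5.

Case 2, $w<4n$. Now there may be no room for further neurons, so we place the codes in the input itself. Put $a=\lfloor n/4\rfloor\ge n/5$.

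For nonconstant $f$, write $f=f'\circ\pi$ by Lemma 3. Repeated use of Lemma 4 gives a set $I$ of $2a+k$ variables and values $b_j$, $j\in I$, such that the restriction $F$ of $f'$ depends on all variables in the complement $J$ of $I$. Note that $|J|\ge a$. Group the nonconstant members by their set $I$, and let $A$ be a largest group. Then $\log|A|\ge L-n-1$. Split the common set $I$ into parts $I_1,I_2,I_3$ of sizes $a,a,k$.

Choose $\xi\in Q$ uniformly and put $u=x\oplus\xi$, which is an affine function of $x$. With $|\cdot|$ denoting Hamming weight, let
$$\psi(x)=3|u_J|+|u_{I_1}|+|u_{I_2}|,\qquad D=\{x:\psi(x)\le2\}.$$
Then $p=(2a^2+a+1)2^{k-n}\le3a^22^{k-n}$. Every code occurs as $u_I$ at a point with $\psi=2$.

For a linear form $\varphi$, define $\chi_\varphi(x)=[\varphi(u_I)+M(2-\psi(x))>0]$ with $M$ large. This threshold function vanishes outside $D$ and equals $[\varphi(u_I)>0]$ where $\psi=2$.

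Take forms $\varphi_j$, $j\in J$, from Lemma 5. Each coordinate $\pi_j$ is $x_j$ or 0, and for $j\in J$ it is constant on $D$. Define
$$y_j=\begin{cases}
\pi_j\vee[x\in D]&\text{if }j\in I,\ b_j=1,\\
\pi_j\wedge\neg[x\in D]&\text{if }j\in I,\ b_j=0,\\
\pi_j\vee\chi_{\varphi_j}&\text{if }j\in J,\ \pi_j=0\text{ on }D,\\
\pi_j\wedge\neg\chi_{-\varphi_j}&\text{if }j\in J,\ \pi_j=1\text{ on }D.
\end{cases}$$
These are $n\le w$ threshold functions, so $f'\circ y\in C(t+1,w)$. Outside $D$ we have $y=\pi$, and thus $f'\circ y=f$. At the points of $D$ that carry a code, $y_j=b_j$ for $j\in I$ and $y_j=[\varphi_j>0]$ for $j\in J$. Lemma 5 again gives $2^{a^2k}$ variants. □

For Ho's classes, the bound is matched at each individual step.

**Corollary 7** *Let $\varepsilon>0$, $n\ge\max\{32,8/\varepsilon\}$ and $w=\max\{n,m\}$. For every $t\ge2$ with $tnw^2\le2^{(1-\varepsilon)n}$,*
$$2^{\varepsilon nw^2/5000}\le\frac{|H_{nm}(t+1)|}{|H_{nm}(t)|}\le2^{nw^2+w}.$$

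*Proof.* The lower bound is Theorem 6. For the upper bound, split off the first layer if $m\le n$ and the last layer otherwise, as in [Ho, 1989]. The rest computes a member of $H_{nm}(t)$. Given that member, (1) leaves at most $2^{w(nw+1)}$ possibilities for the composite map. □

At any width $w\ge\max\{n,m\}$, Lemma 1 shows that the steps from $t$ to $2t$ layers raise $L$ by at most $4nw^2$ on average. So the order $nw^2$ cannot be improved.

## 3 2-Layer Connectionist Models

We now increase the width by one. The arguments of this section apply to every $t\ge2$, but the case of main interest is $t=2$.

For a Boolean function $h$, let $f\vee h$ and $f\wedge\neg h$ denote the maps obtained by applying these operations to the first output bit of $f$.

**Lemma 8** *If a neuron in the last hidden layer of a machine for $f$ computes $h$, then machines of the same shape compute $f\vee h$ and $f\wedge\neg h$. These two maps together determine $h$. In particular, both lie in $C(t,w+1)$ if $f\in C(t,w)$ and $h$ is a threshold function of the input.*

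*Proof.* Add a large positive or negative number to the weight from that neuron to the first output. The two maps differ exactly where $h=1$. For the last claim, compute $h$ with a new neuron in layer 1 and copy it upward. □

The next lemma adapts the method of [Odlyzko, 1988] and [Zuev, 1989] from the whole cube to an arbitrary half of it.

**Lemma 9** *If $Z\subseteq\{-1,1\}^k$ and $|Z|\ge2^{k-1}$, then $\log\tau(Z)\ge(1-o(1))k^2$, uniformly in $Z$.*

*Proof.* Fix $0<\eta<1$ and an integer $q$ with $(2/\sqrt q)^\eta\le1/32$. Put $r=\lfloor(1-\eta)k\rfloor$, and take a uniformly random $r\times k$ sign matrix. Call it *bad* if it has rank $r$ and some sign vector is a combination of its rows with at least $q$ nonzero coefficients.

Such a combination is determined by its values on $r$ columns that form an invertible submatrix. There are at most $4^k$ choices of these columns and values. Fix a choice and condition on the entries of these columns. By [Erdős, 1945], a sum of at least $q$ nonzero numbers with independent random signs takes any given value with probability at most $q^{-1/2}$. The other $k-r$ columns are independent, so
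$$\Pr(\text{bad})\le4^k(2/\sqrt q)^{\eta k}\le8^{-k}.$$

A subspace of dimension $j$ contains at most $2^j$ sign vectors, since it projects injectively onto some $j$ coordinates. So for large $k$ the rows are linearly independent and lie in $Z$ with probability at least $(1/2-2^{r-k})^r\ge4^{-k}$. At least $2^{rk-2k-1}$ matrices have this property and are not bad.

The row space of such a matrix contains at most $\sum_{j<q}\binom rj2^j\le(2k+1)^q$ sign vectors. It therefore arises from at most $(2k+1)^{qr}$ matrices. Hence subsets of $Z$ span at least $2^{rk-O(k\log k)}$ different subspaces.

A central hyperplane arrangement has at least as many regions as its subfamilies have distinct intersections [Zaslavsky, 1975; Zuev, 1989]. For the hyperplanes $z^\perp$, $z\in Z$, this gives $\log\tau(Z)\ge rk-O(k\log k)$. Finally, $\eta$ is arbitrary. □

**Theorem 10** *Let $t\ge2$, $w\ge1$ and $\mu=n-\log L(t,w)$.*

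*(a) If $\mu\ge8$, then $|C(t,w+1)|\ge2^{n\mu/16}\,|C(t,w)|$.*

*(b) If $n\to\infty$ and $\mu=n-o(n)$, then $|C(t,w+1)|\ge2^{(1-o(1))n^2}\,|C(t,w)|$.*

*Proof.* We apply Lemma 2 with $A=C(t,w)$ and $B=C(t,w+1)$.

(a) Put $a=\lceil n/2\rceil$ and $k=\lfloor\mu/2\rfloor$. For uniform $\xi\in Q$, write $x\oplus\xi=(u,z,u')$, where $u$ has $a$ bits and $z$ has $k$ bits. Let $\psi=|u|+2|u'|$ and $D=\{\psi\le1\}$, so that $p=(a+1)2^{k-n}$. For $\theta\in\{1,\dots,2^k\}^a$ and large $M$, the function
$$h_\theta=\Big[\sum_l\theta_lu_l-\operatorname{val}(z)+M(1-\psi)>0\Big]$$
vanishes outside $D$. It equals $[\operatorname{val}(z)<\theta_l]$ when $u=e_l$ and $u'=0$, so the $2^{ak}$ functions $h_\theta$ are different. By Lemma 8 each is determined by a pair of variants of $f$. Thus $v(f,D)\ge2^{ak/2}$, and
$$L(t,w+1)-L(t,w)\ge\frac{ak}2-(a+1)2^{k-\mu}\ge a\Big(\frac k2-\frac18\Big)\ge\frac{n\mu}{16}.$$

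(b) Put $k=\lfloor\mu\rfloor$, and obtain $D$ by fixing the first $n-k$ bits at random. Then $pL(t,w)\le1$. The first output bit of $f$ is constant on a set $Z$ that contains at least half of $D$. By Lemma 9, threshold functions $h$ have $2^{(1-o(1))k^2}$ different restrictions to $Z$. We can make them vanish outside $D$ by taking the AND with the literals that define $D$. If the constant is 0, the variants $f\vee h$ are all different. If it is 1, the variants $f\wedge\neg h$ are all different. □

For $m\le n$, Lemma 1 gives $L(2,w)\le4n^2w$. So for every $w\le2^n/(1024n^2)$,
$$\frac{|W_{nm}(w+1)|}{|W_{nm}(w)|}\ge\Big(\frac{2^n}{4n^2w}\Big)^{n/16},$$
and part (b) applies whenever $w=2^{o(n)}$. For $m=1$, Lemma 1 gives $L(2,w)\le(n^2+n+2)w$. Hence the leading constant 1 in part (b) cannot be raised.

## 4 Multi-layered Connectionist Models

When $t\ge3$, widening creates order $tw$ new links, and we want each to contribute order $n$ bits. Most of these links leave old neurons, whose behavior we do not control. We shall show that, for most maps, many layers have states of high dimension, and that this survives restriction to a thin random slab of inputs.

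In this section $n$ is large, and
$$\beta=10^{-6},\qquad N=2^{\beta n},\qquad p=N^{-1/8}.$$

**Definition** The *thickness* of a finite set of vectors is the least dimension of a subspace that contains all but at most $N$ of them.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $b$ be independent and uniform in $[-4\sqrt n,4\sqrt n]$. Put $\eta=4p\sqrt n$ and
$$D=\{x\in Q:|g\cdot x-b|\le\eta\}.\tag{2}$$
Given $g$, a point $x$ lies in $D$ with probability at most $p$, with equality if $|g\cdot x|\le2\sqrt n$. By Chebyshev's inequality,
$$3p/4\le\Pr(x\in D)\le p.\tag{3}$$

The next proof uses the isotropic position of [Barthe, 1998] and [Forster, 2002]. The idea of rescaling to obtain rank bounds from pairwise information appears in [Barak et al., 2011].

**Lemma 11** *There are absolute constants $\delta,\kappa\in(0,1)$ with the following property. Let $s$ map $Q$ into a real vector space, and let $s(Q)$ have thickness at least $\rho$, where $\rho$ is an integer with $1\le\rho\le N^{1/8}$. With probability at least $\delta$, there is a set $Y\subseteq s(D)$ with $|Y|\ge N^{1/2}$ such that every subspace of dimension at most $\kappa\rho$ contains at most half of $Y$.*

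*Proof.* Remove linearly independent sets of size $\rho$ from $s(Q)$, one after another. By the thickness assumption, this is possible as long as at most $N$ vectors have been removed. We obtain $d$ disjoint independent sets with $d\rho>N$. Let $X\subseteq Q$ contain one preimage of each of their vectors. A generic linear map into $\mathbb R^\rho$ sends each of the $d$ sets to a basis. Let $v_x$ be the image of $s(x)$.

For a matrix $T$ of determinant 1, put
$$\Phi(T)=\sum_{x\in X}\ln\|Tv_x\|^2,\qquad u_x=\frac{Tv_x}{\|Tv_x\|},\qquad G=\frac1d\sum_{x\in X}u_xu_x^{\top}.$$
Hadamard's inequality, applied to each basis, shows that $\Phi$ is bounded below. The matrix $G$ is positive definite with trace $\rho$, and the average of $u_x^\top G^{-1}u_x$ over $X$ is 1. The matrix $T'=(\det G)^{1/(2\rho)}G^{-1/2}T$ has determinant 1, and concavity of the logarithm gives
$$\Phi(T')\le\Phi(T)+d\ln\det G.$$
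So $\liminf\det G\ge1$ along a minimizing sequence for $\Phi$. As the trace is $\rho$, the inequality of arithmetic and geometric means forces $G$ to tend to the identity. We can therefore fix $T$ with
$$\sum_{x,y\in X}\langle u_x,u_y\rangle^2=d^2\operatorname{tr}G^2\le2|X|^2/\rho.\tag{4}$$

Let $\gamma<1/2$ have binary entropy $\beta/8$. At most $N^{1/8}$ points of $Q$ lie within Hamming distance $\gamma n$ of a given point. If $x$ and $y$ are farther apart, then $g\cdot(x-y)$ has variance at least $\gamma n$, and
$$\Pr(x,y\in D)\le p\Pr\big(|g\cdot(x-y)|\le2\eta\big)\le Kp^2,\qquad K=8/\sqrt\gamma.$$

Put $Y=s(X\cap D)$, $\nu=p|X|\ge N^{7/8}$ and $\Gamma=\sum_{x,y\in X\cap D}\langle u_x,u_y\rangle^2$. We use (3) and (4), and treat far and near pairs separately. This gives $\mathbb E|Y|\ge3\nu/4$ and
$$\mathbb E|Y|^2\le K\nu^2+\nu N^{1/8}\le(K+1)\nu^2,$$
$$\mathbb E\,\Gamma\le2K\nu^2/\rho+\nu N^{1/8}\le(2K+1)\nu^2/\rho.$$

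Let $\delta=1/(16(K+1))$. By the Paley–Zygmund inequality, $|Y|\ge3\nu/8$ with probability at least $2\delta$. By Markov's inequality, $\Gamma>(2K+1)\nu^2/(\delta\rho)$ with probability at most $\delta$. Thus with probability at least $\delta$ we have $|Y|\ge N^{1/2}$ and $\Gamma\le K'|Y|^2/\rho$, where $K'=8(2K+1)/\delta$.

Suppose $j\ge1$ vectors of $Y$ lie in a subspace of dimension $e$. The Gram matrix of the corresponding $u_x$ has trace $j$ and rank at most $e$, so $\Gamma\ge j^2/e$. Hence $j\le|Y|/2$ if $e\le\rho/(4K')$. We take $\kappa=1/(4K')$. □

Next we show that such a set yields a random subspace that is unlikely to contain any given state. The dichotomy in the proof is in the spirit of [Beck, 1983].

**Lemma 12** *Let $S$ be a finite set of nonzero, pairwise nonparallel vectors, let $r\ge1$ be an integer, and let $z\ge1$. Suppose $Y\subseteq S$, $|Y|\ge z^2$, and every subspace of dimension at most $2r$ contains at most half of $Y$. Then there are fixed sets $Y_1,\dots,Y_r\subseteq S$ and random vectors $y_j\in Y_j$ such that*
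$$\operatorname{Ent}(y_1,\dots,y_r)\ge\sum_j(\log|Y_j|-1),$$
*and every $s\in S$ lies in $\operatorname{span}(y_1,\dots,y_r)$ with probability at most $2r/z$.*

*Proof.* For a subspace $V$, partition $S\setminus V$ into *$V$-classes* according to the line that a vector spans modulo $V$. Call a class *large* if it has at least $z$ members, and *small* otherwise.

Case 1: for some $V$ there are $r$ large $V$-classes $Y_1,\dots,Y_r$ whose lines are independent modulo $V$. Choose the $y_j\in Y_j$ uniformly and independently. The entropy bound is immediate.

Suppose $s=\sum_ic_iy_i$. Modulo $V$, each term $c_iy_i$ is determined by $s$. Since $s\ne0$, there is an index $j$, depending only on $s$, for which $c_j\ne0$. Fix all $y_i$ with $i\ne j$. Then the $c_i$ with $i\ne j$ are determined, and hence so is the nonzero vector $c_jy_j$. At most one member of $Y_j$ is parallel to it. So $s$ lies in the span with probability at most $1/z$.

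Case 2: there is no such $V$. If $\dim V<r$, then $V$ and all large $V$-classes lie in one subspace of dimension less than $2r$. So at least half of $Y$ lies in small $V$-classes.

Put $Y_j=Y$ and $V_j=\operatorname{span}(y_1,\dots,y_j)$. Choose $y_j$ uniformly among the members of $Y$ in small $V_{j-1}$-classes. Each step has at least $|Y|/2$ choices, which gives the entropy bound. A vector $s$ enters the span at step $j$ only if its $V_{j-1}$-class is small and contains $y_j$. This has probability at most $z/(|Y|/2)\le2/z$. □

**Theorem 13** *There are absolute constants $c>0$ and $n_0$ such that, whenever $n\ge n_0$, $t\ge3$, $m\le n\le w$ and $tw\le2^{cn}$,*
$$|C(t,w+2)|\ge2^{c\,tnw}\,|C(t,w)|.$$

*Proof.* We take $c\le\beta/100$, so that $tw\le N^{1/100}$. Write $L=L(t,w)$. If $tw\le4n/\beta$, then Theorem 10(a) applies with $\mu\ge n/2$ and already raises $L$ by $n^2/32\ge\beta tnw/128$. So assume $tw>4n/\beta$.

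*Most maps have many thick layers.* For a machine, let $\rho_i$ be the thickness of $s_i(Q)$. Call the machine *thin* if $\sum_{i=1}^{t-2}\rho_i\le\beta tw$.

Split $s_i(Q)$ into a part in a subspace of dimension $\rho_i$ and a part of size at most $N$, and apply (1) to each. Given the earlier layers, a neuron of layer $i+1$ then computes one of at most $2^{n\rho_i+\beta nw+2}$ functions. There are at most $(w+2)^t$ sequences $(\rho_i)$. The first and last layers contribute a factor of at most $2^{4n^2w}$. So the logarithm of the number of maps computed by thin machines is at most
$$t\log(w+2)+4n^2w+2\beta tnw^2+2tw\le4\beta tnw^2.$$

On the other hand, $t-2$ applications of Theorem 6, each with $\lambda\ge n/2$, give $L\ge tnw^2/30000$. Let $A$ consist of the members of $C(t,w)$ that have no thin machine. Then $\log|A|\ge L-1$.

Fix a machine for each $f\in A$, and put $\rho=\lceil\beta w/2\rceil$. Since every $\rho_i\le2w$, at least $\beta t/4$ of the layers $1,\dots,t-2$ have $\rho_i\ge\rho$. Choose $D$ by (2), and let $E=E(f,D)$ be the set of those layers for which the event of Lemma 11 occurs. Then
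$$\mathbb E|E|\ge\delta\beta t/4.\tag{5}$$

*Thick layers define many subsets of $D$.* Fix $f$ and $D$. Put $r=\lfloor\kappa\rho/2\rfloor$, so that $\kappa\beta w/8\le r\le w$ for large $n$. Independently for each $i\in E$, apply Lemma 12 with $S=s_i(D)$ and $z=N^{1/4}$. Distinct states are nonparallel because their first coordinate is 1. We obtain random vectors $y_{ij}\in Y_{ij}$, $j\le r$, spanning a subspace $V_i$. Let
$$U=\{x\in D:s_i(x)\in V_i\text{ for some }i\in E\}.$$
Each input lies in $U$ with probability at most $q=2rtN^{-1/4}$, and $\log(1/q)-1\ge\beta n/5$.

Fix a preimage in $D$ for every vector of $Y_{ij}$. The preimage of $y_{ij}$ belongs to $U$, and the expected number of these preimages in $U$ is at most $q|Y_{ij}|$. By Jensen's inequality, $\operatorname{Ent}(y_{ij}\mid U)\le\log(q|Y_{ij}|)$. Writing $y$ for the tuple of all $y_{ij}$, we get
$$\operatorname{Ent}(U)\ge\operatorname{Ent}(y)-\operatorname{Ent}(y\mid U)\ge|E|\,r\,(\log(1/q)-1).$$
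Thus $U$ takes at least $2^{|E|r\beta n/5}$ values.

*Two neurons in each layer record $U$.* Fix an outcome. For $i\in E$, choose a linear form $\ell_i$ that vanishes on $V_i$ and on no state of layer $i$ outside $V_i$. A generic form vanishing on $V_i$ will do. For $i\notin E$, let $\ell_i$ be the first coordinate, which equals 1 on every state.

Add to layer 1 the neurons $h_1=[g\cdot x\ge b-\eta]$ and $h_1'=[g\cdot x\le b+\eta]$. The quantity $\sigma_1=h_1+h_1'-2$ is 0 on $D$ and $-1$ elsewhere. For $i=1,\dots,t-2$ and large $M$, add to layer $i+1$ the neurons
$$h_{i+1}=[\ell_i(s_i)+M\sigma_i\ge0],\qquad h'_{i+1}=[-\ell_i(s_i)+M\sigma_i\ge0],$$
and put $\sigma_{i+1}=h_{i+1}+h'_{i+1}-1$. The old neurons ignore the new ones.

If $\sigma_i=\pm1$, then $\sigma_{i+1}=\sigma_i$. If $\sigma_i=0$, then $\sigma_{i+1}=[\ell_i(s_i)=0]$. Since $t\ge3$, both $h_{t-1}$ and $h'_{t-1}$ vanish outside $D$, and they are both 1 exactly on $U$.

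By Lemma 8, these two functions are determined by four variants of $f$ on $D$ in $C(t,w+2)$. So is $U$. Therefore $\log v(f,D)\ge|E|r\beta n/20$.

Lemma 2, with (3), (5) and Lemma 1, now gives
$$L(t,w+2)-L\ge\frac{\delta\kappa\beta^3}{640}\,tnw-2p\,tnw^2-1.$$
Since $pw\le N^{1/100-1/8}\to0$, the right side is at least $c\,tnw$ for small $c$ and large $n$. □

By Lemma 1, the increments from width $w$ to width $2w$ raise $L$ by $O(tnw)$ on average. So the order of this exponent cannot be improved either.

## 5 Conclusion

Within the stated ranges, the classes $C(t,w)$ have no slow steps. For $tnw^2\le2^{(1-\varepsilon)n}$ and $w\ge\max\{n,m\}$, an added layer creates about $w^2$ links and gains $\Omega(n)$ bits for each. Widening gains the same order per link, for two layers with $m\le n$ and $w\le2^{(1-\varepsilon)n}$, and for more layers in the range of Theorem 13. By counting, no larger order can hold at every step.

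Three questions remain open. First, does Theorem 13 hold with $w+1$ in place of $w+2$? It gives the full gain for at least one of any two consecutive increments, while Theorem 10 gives $\Omega(n^2)$ bits for each. Second, do matching upper bounds hold at each individual step? We have proved this only for the classes $H_{nm}(t)$. Third, do the full rates persist until the classes stop growing? Our bounds weaken as $\lambda$ and $\mu$ decrease and say nothing once these fall below 8, whereas Ho's two strict inclusions hold to the end.

## References

[Back de Luca and Fountoulakis, 2026] A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964, 2026.

[Baldi and Vershynin, 2019] P. Baldi and R. Vershynin. The capacity of feedforward neural networks. Neural Networks 116, 2019.

[Barak et al., 2011] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC, 2011.

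[Barthe, 1998] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Inventiones Mathematicae 134, 1998.

[Beck, 1983] J. Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. Combinatorica 3, 1983.

[Chow, 2008] T. Y. Chow. Almost-natural proofs. arXiv:0805.1385, 2008.

[Chung et al., 1986] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory A 43, 1986.

[Cover, 1965] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers 14, 1965.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. Bulletin of the AMS 51, 1945.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65, 2002.

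[Ho, 1989] C.-J. Ho. On multi-layered connectionist models: adding layers vs. increasing width. IJCAI, 1989.

[Maass, 1994] W. Maass. Neural nets with superlinear VC-dimension. Neural Computation 6, 1994.

[Odlyzko, 1988] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. Journal of Combinatorial Theory A 47, 1988.

[Salomaa, 1963] A. Salomaa. On essential variables of functions, especially in the algebra of logic. Annales Academiae Scientiarum Fennicae A I 339, 1963.

[Zaslavsky, 1975] T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Memoirs of the AMS 154, 1975.

[Zuev, 1989] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. Soviet Mathematics Doklady 39, 1989.
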